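\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\df}{\operatorname{def}}
\newcommand{\pt}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Lipschitz Means of Partitions in Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean partition of a cluster ensemble can jump when the ensemble changes slightly. This contribution constructs a mean that cannot jump. On the space of all soft partitions with $\ell$ clusters, under any $l_p$-metric, it is a Lipschitz function of the underlying distribution with constant $O(\ell\log\ell)$, and it minimizes the Fr\'echet function up to a factor $O(\ell^2)$. Neither bound depends on the number of data points. The first is optimal up to the logarithm, and the second is optimal up to a constant. Under the Euclidean metric, two independent ensembles of size $n$ give means whose expected squared distance is $O(\ell^2\log^2\ell/n)$ times the variation, for every distribution. The results follow from a rounding theorem for normed spaces: measures of mass $\ell$ can be rounded to $\ell$ unit masses in such a way that, when the measure changes, no point moves by more than $O(\log \ell)$ times the transport cost. The same theorem extends Almgren's $\ell$-valued Lipschitz functions from subsets of $\R^d$ with a loss of $O(\sqrt d\,\ell\log\ell)$.
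\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Different runs of a clustering algorithm often return different partitions of the same dataset. Consensus clustering replaces a sample of such partitions by one summary \cite{Dimitriadou2002,Strehl2002}. The summary should be close to the sample partitions, and it should not depend much on which sample happened to be drawn.

A common summary is the mean partition, which minimizes the average squared distance to the sample. Topchy et al.~\cite{Topchy2004} proved its convergence for concentrated distributions on hard partitions. Jain \cite{Jain2015} represented hard and soft partitions as points of an orbit space and showed that mean partitions approach the set of expected partitions for every distribution. His aim was to justify working with a finite but large sample. However, the expected partition need not be unique and does not depend continuously on the distribution. Near a distribution with several Fr\'echet means, no estimator of the mean is uniformly accurate, whatever the sample size \cite{Hundrieser2024}.

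The Euclidean mean has no such problem, because it is a $1$-Lipschitz function of the distribution in the Wasserstein metric. The same is true in complete spaces of globally non-positive curvature \cite{Sturm2003}, but partition spaces are not of this kind. We therefore ask whether partitions have some other mean that is Lipschitz, and how good it can be. Earlier work offers three remedies:
\begin{enumerate}
\itemsep0em
\item[(R1)] Restrict the distribution. The Fr\'echet mean is well behaved if the data lie in a small ball around an asymmetric partition \cite{Jain2016} or can be aligned pairwise \cite{Mixon2026}.
\item[(R2)] Return a set or a distribution of means instead of one mean \cite{Blanchard2022,Munch2015}.
\item[(R3)] Apply Almgren's embedding of unordered tuples into a Euclidean space, average there, and retract onto the image \cite{Almgren2000,DeLellis2011}. This gives a Lipschitz mean, with an unspecified constant that depends on the number $\ell$ of clusters and the number $m$ of data points.
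\end{enumerate}
In this contribution, we assign a single partition to every distribution, with bounds that are independent of $m$. We show that (i) this mean is $O(\ell\log\ell)$-Lipschitz and minimizes the Fr\'echet function up to a factor $O(\ell^2)$, (ii) its sample version converges uniformly over all distributions and is reproducible at the rate $n^{-1/2}$, and (iii) no mean does better than the orders $\ell$ and $\ell^2$ in (i). To our knowledge, no bound polynomial in $\ell$ and independent of $m$ has been published for Lipschitz means of soft partitions or of unordered $\ell$-tuples.

The main idea is to pool the clusters of all partitions into one measure of mass $\ell$, and to round this measure back to $\ell$ points. Pooling is linear, so the difficulty lies in the rounding. We shrink the metric wherever the measure is locally far from being integer-valued. We then show that a rounding exists that is accurate at all other places and scales, and that it is unique in the shrunken metric. The proofs borrow the ball construction of Sandier and Jerrard \cite{Jerrard1999,Sandier1998}, a weighting device from Lipschitz extension \cite{JLS1986}, and Ball's Markov type \cite{Ball1992}. Result (iii) is a Borsuk--Ulam argument. Topological obstructions to means are classical in social choice \cite{Chichilnisky1980} and also appear for Fr\'echet means \cite{Huckemann2026}.

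Section \ref{sec:geometry} describes partitions as measures and states the rounding theorem. Section \ref{sec:consensus} presents results (i)--(iii). Section \ref{sec:extension} treats multiple-valued functions, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix. Throughout, $\ell\ge2$, and $C$ denotes an absolute constant that may change from one occurrence to the next.

\section{Geometry of Partitions and Measures}\label{sec:geometry}

This section places the orbit space of partitions inside a convex set of measures. The rounding theorem provides the way back.

\subsection{Partitions}

We use the model of \cite{Jain2015}. A partition of $m$ data points into $\ell$ clusters is represented by a matrix $\mathbf X\in[0,1]^{\ell\times m}$ whose columns sum to one. Each row lists the membership values of one cluster. Matrices that differ by a permutation of rows represent the same partition $X$, and we write $\mathbf X\in X$. For $1\le p\le\infty$, the set $\cP=\cP_{\ell,m}$ of partitions is a compact metric space under
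\[
\delta_p(X,Y)=\min\{\norm{\mathbf X-\mathbf Y}_p : \mathbf X\in X,\ \mathbf Y\in Y\},
\]
where $\norm{\cdot}_p$ is the entrywise $l_p$-norm.

\subsection{Multisets and Measures}

Let $(E,|\cdot|)$ be a finite-dimensional normed space. We write $[y]$ for the unit mass at $y$ and identify a multiset $Y=\{y_1,\dots,y_\ell\}$ with the measure $\sum_k[y_k]$. The set $\cA_\ell(E)$ of multisets of size $\ell$ carries the metrics
\[
\delta_p(Y,Z)=\min_\pi\Big(\sum_k|y_k-z_{\pi(k)}|^p\Big)^{1/p},
\qquad
b(Y,Z)=\min_\pi\max_k|y_k-z_{\pi(k)}|,
\]
where $\pi$ ranges over permutations and $\delta_\infty=b$. A partition is the multiset of its rows. If $E=\R^m$ carries the $l_p$-norm, then both definitions of $\delta_p$ agree.

Let $\cM_\ell(E)$ be the convex set of non-negative measures on $E$ with mass $\ell$ and finite first moment. It is complete under the transport distance
\[
\norm{\mu-\nu}=\sup\Big\{\int f\,d(\mu-\nu) : f\colon E\to\R \text{ is $1$-Lipschitz}\Big\}.
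\]
By H\"older's inequality, all $Y,Z\in\cA_\ell(E)$ satisfy
\begin{equation}\label{eq:holder}
\norm{Y-Z}\le \ell^{1-1/p}\,\delta_p(Y,Z),
\qquad
\delta_p(Y,Z)\le\ell^{1/p}\,b(Y,Z).
\end{equation}

\subsection{A Rounding Theorem}

The following theorem is the main result.

\begin{theorem}\label{thm:rounding}
For every finite-dimensional normed space $E$ there is a map $R\colon\cM_\ell(E)\to\cA_\ell(E)$ with the following properties:
\begin{enumerate}
\item $b(R\mu,Y)\le C\,\norm{\mu-Y}$ for all $\mu\in\cM_\ell(E)$ and $Y\in\cA_\ell(E)$. In particular, $RY=Y$.
\item $b(R\mu,R\nu)\le C\log\ell\;\norm{\mu-\nu}$ for all $\mu,\nu\in\cM_\ell(E)$.
\end{enumerate}
If $E=\R^m$ carries the $l_\infty$-norm, then the factor $\log\ell$ can be omitted.
\end{theorem}

The obvious roundings fail. The nearest multiset is discontinuous in $\mu$. For example, the uniform measure on a circle has no preferred inscribed polygon. Rounding each atom to the nearest integer is discontinuous as well, and it can change the total mass even if every atom is almost an integer.

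\section{Lipschitz Consensus Clustering}\label{sec:consensus}

This section turns the rounding map into a mean of partitions. We then study its behavior on samples and show that the dependence on $\ell$ is essentially the best possible.

\subsection{Consensus Rules}

Fix $p\in[1,\infty]$. The Fr\'echet function and the variation of a probability distribution $Q$ on $\cP$ are
\[
F_Q(Z)=\int_{\cP}\delta_p(X,Z)^2\,dQ(X),
\qquad
V_Q=\min_{Z\in\cP}F_Q(Z).
\]
The minimizers of $F_Q$ are the expected partitions. The Wasserstein distance $W(Q,Q')$ is the minimum of $\E\,\delta_p(X,X')$ over all couplings of $X\sim Q$ and $X'\sim Q'$.

A \emph{consensus rule} $\beta$ assigns a partition $\beta(Q)$ to every distribution $Q$. It is \emph{unanimous} if it returns $X$ for the point mass at $X$. It is \emph{uniformly estimable} if there are estimators $T_n$, based on $n$ independent draws from $Q$, such that
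\[
\sup_Q\ \E\,\delta_p\big(T_n,\beta(Q)\big)\longrightarrow 0 .
\]
This says that a sufficient sample size can be chosen without knowing $Q$.

\subsection{A Lipschitz Mean}

Regard each partition $X$ as a measure on $\R^m$ and let
\[
\mu_Q=\int_{\cP}X\,dQ(X)
\]
be the pooled measure of all clusters. Write the points of $R\mu_Q$ as the rows of a matrix, and replace every column by its Euclidean projection onto the probability simplex. The result represents a partition $\beta_*(Q)$, which we call the \emph{Lipschitz mean} of $Q$.

\begin{theorem}\label{thm:mean}
For all $\ell$, $m$, and $p$, the rule $\beta_*$ is unanimous and satisfies:
\begin{enumerate}
\item $\delta_p\big(\beta_*(Q),\beta_*(Q')\big)\le C\ell\log\ell\;W(Q,Q')$. For $p=\infty$, the factor $\log\ell$ can be omitted.
\item $\delta_p\big(\beta_*(Q),Y\big)\le C\ell\int\delta_p(X,Y)\,dQ(X)$ for every partition $Y$.
\item $F_Q\big(\beta_*(Q)\big)\le C\ell^2\,V_Q$.
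\end{enumerate}
\end{theorem}

\subsection{The Choice of Sample Size}

Let $Q_n$ be the empirical distribution of $n$ independent draws from $Q$, and let $M_n=\beta_*(Q_n)$. The next result needs no assumption on $Q$.

\begin{theorem}\label{thm:sample}
The sample Lipschitz mean has the following properties:
\begin{enumerate}
\item $M_n\to\beta_*(Q)$ almost surely, and $\sup_Q\E\,\delta_p(M_n,\beta_*(Q))\to0$.
\item Replacing one sample partition $X$ by $X'$ moves $M_n$ by at most $C\ell\log\ell\;\delta_p(X,X')/n$.
\item $\E\,F_Q(M_n)\le C\ell^2\,V_Q$ for every $n$.
\item Let $p=2$, and let $M_n'$ be computed from a second, independent sample. Then
\[
\E\,\delta_2(M_n,M_n')^2\le \frac{C\ell^2\log^2\ell}{n}\;V_Q .
\]
\end{enumerate}
\end{theorem}

Thus the sequence $M_n$ converges to one partition even if $Q$ has many expected partitions. By the last assertion, $n=C\alpha^{-2}\ell^2\log^2\ell$ sample partitions make two independent runs agree up to $\alpha\sqrt{V_Q}$ in root mean square. This sample size depends neither on $Q$ nor on $m$.

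\subsection{Optimality}

The loss in Theorem \ref{thm:mean} cannot be avoided by another construction. This holds even under a weak form of continuity.

\begin{theorem}\label{thm:lower}
Let $m\ge2\ell+2$, and let $\beta$ be a consensus rule that is continuous in total variation. Then there is a distribution $Q$ whose support has diameter $\Delta>0$ such that
\[
\delta_p\big(\beta(Q),X\big)\ge\ell\Delta/5
\]
for every $X$ in the support of $Q$. In particular:
\begin{enumerate}
\item Every unanimous rule has Lipschitz constant at least $\ell/5$ with respect to $W$.
\item Every uniformly estimable rule satisfies $F_Q(\beta(Q))\ge\ell^2\,V_Q/25>0$ for some $Q$.
\end{enumerate}
\end{theorem}

For $m\ge2\ell+2$, the best approximation factor of a uniformly estimable rule is therefore of order exactly $\ell^2$. The best Lipschitz constant of a unanimous rule lies between $\ell/5$ and $C\ell\log\ell$, and it is of order exactly $\ell$ for $p=\infty$.

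\section{Extension of Multiple-Valued Functions}\label{sec:extension}

This section gives an application outside of clustering. Maps into $(\cA_\ell(E),\delta_2)$ are Almgren's $\ell$-valued functions. It is known that such Lipschitz maps extend from subsets of $\R^d$, with a loss in the Lipschitz constant that depends on $d$ and $\ell$ \cite{Almgren2000,DeLellis2011,Goblet2009}. The usual proof extends over the skeleta of a Whitney decomposition and loses a factor depending on $\ell$ in every dimension. The rounding theorem loses such a factor only once.

\begin{corollary}
Let $A$ be a subset of the Euclidean space $\R^d$. Every $L$-Lipschitz map $f\colon A\to(\cA_\ell(E),\delta_p)$ has an extension to $\R^d$ with Lipschitz constant at most $C\sqrt d\,\ell\log\ell\cdot L$.
\end{corollary}

\begin{proof}
By Lee and Naor \cite{Lee2005}, a Lipschitz map from $A$ into a closed convex subset of a Banach space extends to $\R^d$, with values in that subset, at the cost of a factor $C\sqrt d$. The set $\cM_\ell(E)$ is a closed convex subset of the dual of the space of Lipschitz functions that vanish at $0$. Extend $f$ as a map into $\cM_\ell(E)$, compose with $R$, and use \eqref{eq:holder}.
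\end{proof}

\section{Conclusion}\label{sec:conclusion}

Partitions have a mean that is Lipschitz in the distribution, with a constant that is nearly linear in the number of clusters and independent of the number of data points. For this mean, a sample size that guarantees reproducibility can be fixed in advance. It loses a factor of order $\ell^2$ in the Fr\'echet function in the worst case, and so does every uniformly estimable rule.

Three questions remain. We do not know whether the logarithm is needed for $p<\infty$. Our bound on the distance between two runs is independent of $m$, but our bound on the distance to the limit $\beta_*(Q)$ is not. Finally, the absolute constants are large and we give no efficient algorithm for $R$, so a practical version is still to be found.

\appendix
\small

\section{Local Transport Norms}

In this section and in the proof of Theorem \ref{thm:rounding}, all signed measures have finite support. Unless stated otherwise, a ball $B=B(a,r)$ is open, $r$ denotes its radius, and $tB=B(a,tr)$. We fix
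\[
\theta=10^{-2},\qquad \gamma=10^{-4},\qquad \varepsilon=10^{-8},\qquad K=6/\varepsilon .
\]
For a signed measure $\nu$, we define
\[
\norm{\nu}_B=\sup\Big\{\int f\,d\nu : f \text{ is $1$-Lipschitz and vanishes outside } B\Big\}.
\]
If $\nu(E)=0$, then $\norm{\nu}_B\le\norm{\nu}$.

\begin{lemma}\label{lem:basic}
Let $\nu$ be a signed measure and let $B=B(a,r)$.
\begin{enumerate}
\item If $B_1,\dots,B_k\subseteq B$ are disjoint balls, then $\sum_i\norm{\nu}_{B_i}\le\norm{\nu}_B$.
\item $\norm{\nu}_B\ge\int_0^r|\nu(B(a,s))|\,ds$.
\item There are finitely many segments in $\overline B$, with endpoints $u_i,v_i$ and weights $w_i>0$, such that
\[
\nu=\sum_i w_i\big([u_i]-[v_i]\big)\ \text{ on } B,
\qquad
\sum_i w_i|u_i-v_i|=\norm{\nu}_B .
\]
If $\nu$ is integer-valued, all weights can be taken to be one. The weighted length measure $\tau$ of the segments satisfies $\norm{\nu}_{B'}\le\tau(B')$ for every ball $B'\subseteq B$.
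\end{enumerate}
\end{lemma}

We call the segments in (3) a \emph{filling} of $\nu$ in $B$.

\begin{proof}
(1) A sum of test functions for disjoint balls is $1$-Lipschitz along every segment.

(2) Use the test function equal to $\int_{|y-a|}^r\operatorname{sgn}\nu(B(a,s))\,ds$ at $y\in B$.

(3) Consider the complete network on the atoms of $\nu$ in $B$, with distances as costs. Add one node of unrestricted supply for $E\setminus B$, which is reached from an atom along a shortest segment to $\partial B$. A feasible dual potential that vanishes at this node extends to a test function by McShane's theorem. The first two claims are thus duality and integrality of minimum cost flows. The last claim holds because a test function for $B'$ varies along a segment by at most the length of its part in $B'$.
\end{proof}

The next lemma is the ball construction of \cite{Jerrard1999,Sandier1998} in our setting.

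\begin{lemma}\label{lem:balls}
Let $\xi$ be integer-valued with $\xi(E)=0$. Then the support of $\xi$ is covered by finitely many disjoint closed balls $\overline B$ with $\xi(\overline B)=0$ and $\norm{\xi}_B\ge r$.
\end{lemma}

\begin{proof}
We maintain a cover by disjoint closed balls with $\norm{\xi}_B\ge r$, starting with balls of radius zero at the atoms. Suppose that a ball with center $a$ and radius $r$ has non-zero $\xi$-mass. Then there is a second ball. Increase $r$ to the first value $r'$ at which the ball touches another one. Adding
\[
\pm\min\{r'-r,\ (r'-|y-a|)_+\}
\]
to a test function for the old ball gives a test function for the new ball. With the right sign, its integral grows by at least $r'-r$. So the inequality is preserved.

Two intersecting closed balls with centers $a_1,a_2$ and radii $r_1,r_2$ lie in the closed ball with center $(r_1a_1+r_2a_2)/(r_1+r_2)$ and radius $r_1+r_2$. Merge balls in this way until they are disjoint. Each resulting ball contains former balls with disjoint interiors whose radii sum to its own radius. So the inequality is preserved by Lemma \ref{lem:basic}(1). The number of balls has decreased, and hence the process ends.
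\end{proof}

For integer-valued measures, an error term $\theta r$ on small balls does not accumulate on a larger ball.

\begin{lemma}\label{lem:integer}
Let $\xi$ be integer-valued, let $B$ be a ball of radius $r$, and let $\tau$ be a non-negative measure with $\tau(E)\le\theta r/8$. Suppose that
\[
\norm{\xi}_{B'}\le\tau(B')+\theta r'
\]
for every ball $B'$ with center in $B$ and radius $r'\le r/2$. Then $\norm{\xi}_B\le8\,\tau(E)$.
\end{lemma}

\begin{proof}
Let $x\in B$ be an atom of $\xi$. For small $t$ we have $\norm{\xi}_{B(x,t)}\ge t$, and hence $\tau(B(x,t))\ge\theta t$. Let $r(x)$ be the largest $t$ with the latter property. Then $0<r(x)\le r/8$.

Choose atoms $x_1,x_2,\dots$ in $B$ and balls $B_j=B(x_j,r_j)$, $r_j=r(x_j)$, as follows: $x_j$ maximizes $r(x)$ among the atoms in $B$ outside $\bigcup_{i<j}2B_i$. Then the radii are non-increasing, the $B_j$ are disjoint, and the $2B_j$ cover all atoms in $B$. By assumption, $\xi$ has a filling $\Gamma_j$ in $4B_j$ with unit weights and total length at most
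\[
\tau(4B_j)+4\theta r_j\le8\theta r_j\le8\,\tau(B_j).
\]

Fix $i$. If $j\ge i$ and $\Gamma_j$ meets $3B_i$, then $B_j\subseteq8B_i$. These fillings have total length at most $8\tau(8B_i)\le64\theta r_i<r_i$. Hence there is a ball $S_i=B(x_i,s_i)$ with $2r_i<s_i<3r_i$ whose boundary misses $\Gamma_j$ for all $j\ge i$.

Put $P_j=S_j\setminus\bigcup_{i<j}S_i$. Every segment of $\Gamma_j$ is contained in $P_j$ or disjoint from it. Since $P_j\subseteq4B_j$, every $1$-Lipschitz function $f$ satisfies $\int_{P_j}f\,d\xi\le8\tau(B_j)$. The sets $P_j$ are disjoint and cover the atoms in $B$. If $f$ vanishes outside $B$, summing over $j$ gives $\int f\,d\xi\le8\tau(E)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rounding}}

Finitely supported measures are dense in $\cM_\ell(E)$, and $(\cA_\ell(E),b)$ is complete. It therefore suffices to construct $R$ on finitely supported measures and to extend it by continuity.

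\subsubsection*{Step 1: Shrinking the Metric}

The \emph{defect} and the \emph{cost} of a ball $B$ are
\[
\df_\mu(B)=\inf_Z\norm{\mu-Z}_B,
\qquad
c_\mu(B)=\big(2r-K\df_\mu(B)\big)_+,
\]
where $Z$ ranges over finite multisets of any size. The defect vanishes if $\mu(B)=0$, and it is at most $\norm{\mu-Y}$ for every $Y\in\cA_\ell(E)$. By Lemma \ref{lem:basic}(1), disjoint balls $B_i\subseteq B$ satisfy
\begin{equation}\label{eq:super}
\sum_i\df_\mu(B_i)\le\df_\mu(B),
\qquad
\sum_i|\df_\mu(B_i)-\df_\nu(B_i)|\le\norm{\mu-\nu}.
\end{equation}

A chain from $x$ to $y$ is a finite sequence of balls in which the first contains $x$, the last contains $y$, and consecutive balls intersect. Let $d_\mu(x,y)$ be the infimum of the total cost of such chains.

\begin{lemma}\label{lem:metric}
The function $d_\mu$ is a pseudo-metric with $d_\mu(x,y)\le|x-y|$, and equality holds if $\mu$ is a multiset. Moreover, $|d_\mu(x,y)-d_\nu(x,y)|\le2K\norm{\mu-\nu}$ for all $x,y$.
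\end{lemma}

\begin{proof}
Chains can be reversed and concatenated. A single ball around the midpoint shows $d_\mu(x,y)\le|x-y|$. For a multiset, the cost of every ball is its diameter, which gives equality.

If two non-consecutive balls of a chain intersect, we may delete the balls between them. So it suffices to consider chains in which the odd-numbered balls are disjoint and the even-numbered balls are disjoint. By \eqref{eq:super}, the costs of such a chain under $\mu$ and $\nu$ differ by at most $2K\norm{\mu-\nu}$.
\end{proof}

\subsubsection*{Step 2: Constructing a Faithful Rounding}

We call $Z\in\cA_\ell(E)$ \emph{faithful} to $\mu$ if every ball $B$ satisfies $\norm{\mu-Z}_B\le\theta r$ or is contained in a ball of $\mu$-cost zero. A multiset is faithful to itself.

\begin{lemma}\label{lem:faithful}
Every finitely supported $\mu\in\cM_\ell(E)$ has a faithful multiset.
\end{lemma}

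\begin{proof}
We write $\df=\df_\mu$. We patch together local approximations where the defect is large and round atom by atom elsewhere.

\pt{1}\emph{Covering the defect.}
Call a ball \emph{dense} if its radius is an integer power of two and $\df(B)\ge\varepsilon r$. The radii of dense balls are bounded. If $a$ is the center of a dense ball, let $r(a)$ be the largest radius of such a ball. Choose balls $B_j=B(a_j,r_j)$, $r_j=r(a_j)$, where $a_j$ maximizes $r(a)$ among the centers outside $\bigcup_{i<j}2B_i$. The radii are non-increasing and the balls are disjoint. Each ball contains an atom of $\mu$, so the process ends. We obtain:
\begin{enumerate}
\item[(a)] $\df(B_i)\ge\varepsilon r_i$, and $\df(B(a_i,t))<2\varepsilon t$ for all $t\ge r_i$.
\item[(b)] For every dense ball $B(a,r)$ there is an index $h$ with $a\in2B_h$ and $r\le r_h$.
\end{enumerate}
For (a), compare $t$ with the power of two in $(t,2t]$. For (b), take the first $h$ with $a\in2B_h$.

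By (a), there are multisets $Z_j$ with $\norm{\mu-Z_j}_{5B_j}\le10\varepsilon r_j\le10\df(B_j)$. Let $\tau_j$ be the length measure of a filling of $\mu-Z_j$ in $5B_j$, and put $\tau^i=\sum_{j\ge i}\tau_j$. If $t\ge r_i$, $j\ge i$, and $\tau_j(B(a_i,t))>0$, then $B_j\subseteq B(a_i,7t)$. Hence \eqref{eq:super} and (a) give
\begin{equation}\label{eq:growth}
\tau^i(B(a_i,t))\le10\df(B(a_i,7t))\le140\,\varepsilon t\qquad(t\ge r_i).
\end{equation}

\pt{2}\emph{Choosing the seams.}
For every $i$ we choose a ball $S_i=B(a_i,s_i)$ with $2r_i<s_i<3r_i$ such that $\partial S_i$ contains no atom of $\mu$ or of any $Z_j$, and
\begin{equation}\label{eq:seam}
\tau^i(B)\le\gamma r\quad\text{for every ball $B$ that meets }\partial S_i .
\end{equation}
This is possible for the following reason. If $r\ge r_i$, then $B\subseteq B(a_i,5r)$, and \eqref{eq:seam} follows from \eqref{eq:growth}. For smaller balls, let $\rho$ be the image of $\tau^i|_{5B_i}$ under $y\mapsto|y-a_i|$. Its mass is at most $700\varepsilon r_i$. If \eqref{eq:seam} fails for a ball with $r<r_i$, then $I=(s_i-2r,s_i+2r)$ satisfies $\rho(I)>\gamma|I|/4$. By the one-dimensional maximal inequality, the union of all open intervals with this property has length at most $8\rho(\R)/\gamma\le0.56\,r_i$. So a set of positive measure remains for $s_i$.

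Put $P_j=S_j\setminus\bigcup_{i<j}S_i$. Let $Z$ agree with $Z_j$ on $P_j$. Outside $\bigcup_jS_j$, let $Z$ be obtained by rounding the mass of every atom of $\mu$ to a nearest integer. Finally, put $\sigma=\sum_j\tau_j|_{P_j}$. Call a ball \emph{inner} if it is contained in some $P_j$, and \emph{exposed} otherwise. By Lemma \ref{lem:basic}(3),
\begin{equation}\label{eq:inner}
\norm{\mu-Z}_B\le\sigma(B)\quad\text{for every inner ball }B.
\end{equation}

\pt{3}\emph{Every exposed ball $B$ satisfies $\sigma(B)\le\gamma r$ and $\df(B)\le\gamma r$.}
If $B$ meets no $S_i$, then $\sigma(B)=0$. Otherwise, let $i$ be the first index such that $B$ meets $S_i$. Since $B$ is exposed, it is not contained in $S_i$ and therefore meets $\partial S_i$. Hence $\sigma(B)\le\tau^i(B)\le\gamma r$.

For the second bound, we may assume $\df(B)>2\varepsilon r$. Then the concentric ball whose radius is the power of two in $[r,2r)$ is dense. By (b), the center of $B$ lies in some $S_h$ with $r\le r_h$. So the index $i$ above exists and $i\le h$. It follows that $r\le r_i$ and $B\subseteq5B_i$. Thus $\df(B)\le\norm{\mu-Z_i}_B\le\tau_i(B)\le\gamma r$.

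\pt{4}\emph{Every exposed ball $B$ satisfies $\norm{\mu-Z}_B\le\theta r$.}
We argue by induction over scales. There is an $r_0>0$ such that a ball of radius at most $r_0$ contains at most one atom of $\mu+Z$, and meets no $\partial S_i$ if it contains one. Suppose that such a ball is exposed and contains an atom $x$. Then it is disjoint from all $S_i$, so $x$ is not the center of a dense ball. By Lemma \ref{lem:basic}(2), applied to small balls around $x$, the mass $\mu(\{x\})$ is within $\varepsilon$ of an integer. Hence $\norm{\mu-Z}_B\le\varepsilon r$. A ball without atoms satisfies the claim trivially.

Now let $B$ be an exposed ball of radius $r$, and assume the claim for all radii up to $r/2$. The ball $2B$ is exposed as well. By part 3, we have $\sigma(2B)\le2\gamma r$, and there is a multiset $Z'$ with $\norm{\mu-Z'}_{2B}\le3\gamma r$. Let $\tau'$ be the length measure of a filling of $\mu-Z'$ in $2B$, and put $\tau=\tau'+\sigma|_{2B}$. Then $\tau(E)\le5\gamma r\le\theta r/8$.

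Let $B'$ have its center in $B$ and radius $r'\le r/2$. Using \eqref{eq:inner} if $B'$ is inner, and the induction hypothesis if it is exposed, we get
\[
\norm{Z-Z'}_{B'}\le\norm{\mu-Z'}_{B'}+\norm{\mu-Z}_{B'}\le\tau(B')+\theta r'.
\]
Lemma \ref{lem:integer} gives $\norm{Z-Z'}_B\le40\gamma r$. Therefore $\norm{\mu-Z}_B\le43\gamma r\le\theta r$.

\pt{5}\emph{Conclusion.}
The balls $B(0,r)$ are exposed for large $r$. Letting $r\to\infty$ in part 4 and Lemma \ref{lem:basic}(2) gives $|\ell-Z(E)|\le\theta$. So $Z$ has exactly $\ell$ points. An inner ball is contained in some $3B_j$, and $c_\mu(3B_j)\le(6r_j-K\varepsilon r_j)_+=0$. Together with part 4, this shows that $Z$ is faithful.
\end{proof}

\subsubsection*{Step 3: Comparing Faithful Roundings}

\begin{lemma}\label{lem:compare}
Let $Z$ be faithful to $\mu$ and let $Z'$ be faithful to $\nu$. Then their points can be numbered such that
\[
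\sup_{y\in E}\big|d_\mu(z_k,y)-d_\nu(z'_k,y)\big|\le3K\norm{\mu-\nu}\qquad(k=1,\dots,\ell).
\]
\end{lemma}

\begin{proof}
Put $\eta=\norm{\mu-\nu}$ and apply Lemma \ref{lem:balls} to $\xi=Z-Z'$. We claim that each of the resulting balls $B$ has $d_\mu$-diameter at most $K\eta$. This is clear if $B$ lies in a ball of $\mu$-cost zero. It also holds if $B$ lies in a ball of $\nu$-cost zero, because that ball has $\mu$-cost at most $K\eta$. In the remaining case, faithfulness gives
\[
r\le\norm{Z-Z'}_B\le2\theta r+\eta,
\]
and hence $2r\le K\eta$. The bound passes to $\overline B$ by continuity.

Each $\overline B$ contains equally many points of $Z$ and $Z'$, and both multisets agree outside these balls. So we can number the points such that $d_\mu(z_k,z_k')\le K\eta$. The assertion follows from Lemma \ref{lem:metric}.
\end{proof}

We call the multiset of the $\ell$ functions $h_k=d_\mu(z_k,\cdot)$ the \emph{profile} of $\mu$. Taking $\nu=\mu$ in Lemma \ref{lem:compare} shows that it does not depend on the faithful multiset $Z$. Its members are non-negative and $1$-Lipschitz. The profile of a multiset $Y$ consists of the functions $|y_k-\cdot|$.

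\subsubsection*{Step 4: Returning to the Normed Space}

It remains to convert each function of the profile into a point of $E$.

\pt{1}\emph{The $l_\infty$-norm.}
Send $h$ to the point whose $j$-th coordinate is $\inf_y(y^{(j)}+h(y))$, where $y^{(j)}$ is the $j$-th coordinate of $y$. This map is $1$-Lipschitz for the supremum distance and sends $|z-\cdot|$ to $z$. By Lemma \ref{lem:compare}, both assertions of the theorem hold with constant $3K$.

\pt{2}\emph{Definition for a general norm.}
We average with weights raised to a logarithmic power, a device from Lipschitz extension \cite{JLS1986}. Let
\[
D=D(\mu)=\min_{Y\in\cA_\ell(E)}\norm{\mu-Y}.
\]
If $D=0$, put $R\mu=\mu$. Otherwise, put $t=10KD$ and $\kappa=1+\log(2\ell)$. For every $h$ in the profile, define
\[
u=\min\{1,(2-h/t)_+\},
\qquad
\phi(u,\mu)=\frac{\int y\,u(y)^\kappa\,d\mu(y)}{\int u^\kappa\,d\mu}.
\]
Let $R\mu$ consist of these $\ell$ points.

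To see that the denominator is positive, compare $\mu$ with a nearest multiset by Lemma \ref{lem:compare}. One of its points, say $y_0$, satisfies
\begin{equation}\label{eq:anchor}
\big|h(y)-|y-y_0|\big|\le3KD\qquad(y\in E).
\end{equation}
Hence $u=1$ on $B(y_0,2D)$. The test function $(2D-|y-y_0|)_+$ shows that $\mu(B(y_0,2D))\ge1/2$.

\pt{3}\emph{First assertion.}
The case $D=0$ follows from Lemma \ref{lem:compare}. Let $D>0$ and $Y\in\cA_\ell(E)$. Match the profiles of $\mu$ and $Y$ by Lemma \ref{lem:compare}, and let $y_k$ be the partner of $h$. If $u(y)>0$, then
\[
|y-y_k|\le2t+3K\norm{\mu-Y}\le23K\norm{\mu-Y}.
\]
By convexity, the same bound holds for $|\phi(u,\mu)-y_k|$.

\pt{4}\emph{Second assertion.}
Let $\eta=\norm{\mu-\nu}$. If $\eta\ge D/2$, compare $R\mu$ and $R\nu$ with a multiset nearest to $\mu$. Part 3 gives $b(R\mu,R\nu)\le23K(2D+\eta)\le115K\eta$.

Now let $\eta<D/2$. Match the profiles by Lemma \ref{lem:compare}, and let $h',t',u'$ be the objects for $\nu$ that correspond to $h,t,u$. Then $|h-h'|\le3K\eta$ and $|t-t'|\le10K\eta\le t/2$. It follows that
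\[
|u-u'|\le\frac{3K\eta}{t}+\frac{2|t-t'|}{\min\{t,t'\}}\le\frac{43K\eta}{t}.
\]
By \eqref{eq:anchor}, both $u$ and $u'$ equal one on $B(y_0,2D)$ and vanish outside $B(y_0,4t)$.

We first change the weight. For $0\le s\le1$, let $u_s=(1-s)u+su'$, $I_s=\int u_s^\kappa\,d\mu\ge1/2$, and $\phi_s=\phi(u_s,\mu)$. Then
\[
\frac{d\phi_s}{ds}=\frac{\kappa}{I_s}\int(y-\phi_s)\,u_s^{\kappa-1}\,(u'-u)\,d\mu .
\]
We have $|y-\phi_s|\le8t$ wherever the integrand is non-zero. H\"older's inequality gives
\[
\frac1{I_s}\int u_s^{\kappa-1}\,d\mu\le(\ell/I_s)^{1/\kappa}\le(2\ell)^{1/\kappa}\le3 .
\]
Hence $|\phi_1-\phi_0|\le1032\,K\kappa\eta$.

Next, we change the measure. Let $\phi'=\phi(u',\nu)$ and $g(y)=(y-\phi')\,u'(y)^\kappa$. The map $g$ is Lipschitz with constant at most $1+8t\kappa/t'\le1+16\kappa$. Since $\int g\,d\nu=0$, we obtain
\[
|\phi_1-\phi'|=\frac1{I_1}\Big|\int g\,d(\mu-\nu)\Big|\le2(1+16\kappa)\,\eta .
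\]
Adding both estimates gives $b(R\mu,R\nu)\le C\log\ell\cdot\eta$. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

The Euclidean projection onto the probability simplex commutes with permutations of coordinates, so $\beta_*$ is well defined. The projection is continuous and piecewise affine. On each piece, its derivative restricts a vector to a set of coordinates and subtracts the average over this set. It is therefore $2$-Lipschitz in every $l_p$-norm, and it fixes the columns of every partition.

Integrating the first inequality of \eqref{eq:holder} over a coupling gives $\norm{\mu_Q-\mu_{Q'}}\le\ell^{1-1/p}\,W(Q,Q')$. Thus
\[
\delta_p\big(\beta_*(Q),\beta_*(Q')\big)\le2\ell^{1/p}\,b(R\mu_Q,R\mu_{Q'})\le C\ell\log\ell\;W(Q,Q'),
\]
without the logarithm for $p=\infty$. The same computation with Theorem \ref{thm:rounding}(1) proves the second assertion, which implies unanimity. If $M$ is an expected partition, then $\delta_p(\beta_*(Q),M)\le C\ell\sqrt{V_Q}$. The third assertion now follows from
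\begin{equation}\label{eq:frechet}
F_Q(Z)\le2V_Q+2\,\delta_p(Z,M)^2\qquad(Z\in\cP).
\end{equation}
\qed

\subsection{Proof of Theorem \ref{thm:sample}}

\pt{1}
Divide $\cP$ into $N$ measurable cells $A_i$ of diameter at most $\alpha$. Then
\[
W(Q_n,Q)\le\alpha+\operatorname{diam}(\cP)\sum_i|Q_n(A_i)-Q(A_i)|.
\]
The sum tends to zero almost surely, and its expectation is at most $\sqrt{N/n}$. Since $\alpha>0$ is arbitrary, the assertion follows from Theorem \ref{thm:mean}(1).

\pt{2}
The replacement moves $Q_n$ by at most $\delta_p(X,X')/n$ in the distance $W$.

\pt{3}
Let $M$ be an expected partition. Theorem \ref{thm:mean}(2) gives $\E\,\delta_p(M_n,M)^2\le C\ell^2\,\E F_{Q_n}(M)=C\ell^2V_Q$. Now apply \eqref{eq:frechet}.

\pt{4}
Let $g(k)^2$ be the expected squared distance between the Lipschitz means of a sample and of the same sample with $k$ entries redrawn independently. By assertion (2) and $\E\,\delta_2(X,X')^2\le4V_Q$, we have $g(1)^2\le C\ell^2\log^2\ell\;V_Q/n^2$. It remains to show that
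\begin{equation}\label{eq:es}
g(n)^2\le16\,n\,g(1)^2 .
\end{equation}

We lift a Markov chain from the orbit space to the Euclidean space, as in \cite{Andoni2018,Zolotov2018}. A state consists of a sample and a matrix $\mathbf M$ that represents its Lipschitz mean. Initially, the sample is drawn from $Q$ and the representation is chosen uniformly. One step redraws a uniformly chosen entry of the sample. It then chooses uniformly among the representations of the new mean that are nearest to $\mathbf M$. The number of these representations is the same for all representations $\mathbf M$ of the old mean. Given both samples, the pair of matrices is therefore uniform among all pairs at minimal distance. So the chain is stationary and reversible.

Its transition operator $T$ is a self-adjoint contraction, and $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$. Hence $I-T^n\preceq n(I-T)$. Applying this to the entries of the matrix gives Ball's inequality \cite{Ball1992}
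\[
\E\norm{\mathbf M^{(n)}-\mathbf M^{(0)}}_2^2\le n\,\E\norm{\mathbf M^{(1)}-\mathbf M^{(0)}}_2^2=n\,g(1)^2,
\]
where $\mathbf M^{(i)}$ is the matrix after $i$ steps. If $J$ is the number of distinct entries redrawn in $n$ steps, then $\E\,g(J)^2\le n\,g(1)^2$. Since $\E(n-J)\le n/e$, we have $J\ge n/2$ with probability at least $1-2/e>1/4$.

For $k\ge n/2$, two index sets of size $k$ cover all $n$ entries. Redrawing one after the other yields an independent sample, so $g(n)\le2g(k)$ by Minkowski's inequality. Hence $\E\,g(J)^2\ge g(n)^2/16$, which proves \eqref{eq:es}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\pt{1}\emph{A family of distributions.}
Identify the first $2\ell+2$ coordinates of $\R^m$ with $\C^{\ell+1}$, and let $S$ be the Euclidean unit sphere of $\C^{\ell+1}$. Put $\omega=e^{2\pi i/\ell}$. For $v\in S$, let $X(v)$ be the partition with rows
\[
\tfrac1\ell\big(\mathbf 1_m+\omega^kv\big),\qquad k=1,\dots,\ell,
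\]
where $\mathbf 1_m$ is the vector of all ones. The entries are non-negative, and the columns sum to one because $\sum_k\omega^k=0$.

Fix a small $\alpha>0$. Let $Q_v$ be the distribution of $X(\lambda v')$, where $\lambda$ is uniform on the unit circle and $v'$ is independent and uniform on $\{v'\in S:\norm{v'-v}_2\le\alpha\}$. Then $v\mapsto Q_v$ is continuous in total variation, and $Q_{\lambda v}=Q_v$ whenever $|\lambda|=1$.

For $1<q<\infty$, let $N(w)=(\sum_j|w_j|^q)^{1/q}$ be the complex $l_q$-norm on $\C^{\ell+1}$. If $q=p$, then the ratio of $N$ to the real $l_p$-norm varies by a factor of at most $\sqrt2$. If $p\in\{1,\infty\}$, we take $q$ sufficiently close to $p$. In all cases there is a $c>0$ with
\[
c\,N(w)\le\norm{w}_p\le\tfrac32\,c\,N(w).
\]
The complex linear functional $v^*(w)=N(v)^{-q}\sum_j\bar v_j|v_j|^{q-2}w_j$, in which terms with $v_j=0$ are zero, depends continuously on $v$. It satisfies $v^*(v)=1$, $|v^*(w)|\le N(w)/N(v)$, and $(\lambda v)^*=\bar\lambda v^*$. We extend it to $\R^m$ by ignoring the remaining coordinates.

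\pt{2}\emph{A degenerate consensus.}
Let $z_1,\dots,z_\ell$ be the rows of $\beta(Q_v)$, and define
\[
G_j(v)=\sum_{k=1}^\ell\big(v^*(\ell z_k-\mathbf 1_m)\big)^j,\qquad j=1,\dots,\ell .
\]
These functions do not depend on the order of the rows. They are continuous and satisfy $G_j(\lambda v)=\bar\lambda^jG_j(v)$.

Choose a prime greater than $\ell$. The group of roots of unity of this order acts freely on $S=S^{2\ell+1}$. It also acts freely on the unit sphere $S^{2\ell-1}$ of $\C^\ell$ by the factors $\bar\lambda,\dots,\bar\lambda^\ell$. Dold's theorem \cite{Dold1983} states that an equivariant continuous map $S^a\to S^b$ between free actions of a non-trivial finite group requires $a\le b$. So $G=(G_1,\dots,G_\ell)$ has a zero $v$, since otherwise $G/\norm{G}_2$ would be such a map. By Newton's identities, $v^*(\ell z_k-\mathbf 1_m)=0$ for all $k$.

Consequently, every row of $\beta(Q_v)$ has $l_p$-distance at least $cN(v)/\ell$ from every row of every $X(\lambda v)$. On the other hand, the rows of $X(\lambda v)$ and $X(\lambda'v)$ can be matched by a rotation through an angle of at most $\pi/\ell$. Matched rows have $l_p$-distance at most $\frac32c\pi N(v)/\ell^2$. The ratio of these two bounds is $2\ell/(3\pi)>\ell/5$. Every partition in the support of $Q_v$ is close to some $X(\lambda v)$, uniformly in $v$ as $\alpha\to0$, and $N$ is bounded away from zero on $S$. So the main assertion holds for $Q=Q_v$ if $\alpha$ was chosen small enough.

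\pt{3}\emph{Consequences.}
A Lipschitz rule is continuous in total variation, because $\cP$ is bounded. The distribution $Q$ is within $W$-distance $\Delta$ of the point mass at any $X$ in its support. This proves assertion (1).

If $\beta$ is uniformly estimable with worst-case errors $e_n\to0$, then coupling the samples gives
\[
\delta_p\big(\beta(Q),\beta(Q')\big)\le2e_n+n\operatorname{diam}(\cP)\,\norm{Q-Q'}_{\mathrm{TV}}
\]
for every $n$. So $\beta$ is continuous in total variation. Assertion (2) follows from $0<V_Q\le\Delta^2$. \qed

\begin{thebibliography}{99}
\itemsep0em

\bibitem{Almgren2000} F.~J.~Almgren, Jr. \emph{Almgren's Big Regularity Paper}. World Scientific, 2000.

\bibitem{Andoni2018} A.~Andoni, A.~Naor, and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51, 2018.

\bibitem{Ball1992} K.~Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.} 2, 1992.

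\bibitem{Blanchard2022} M.~Blanchard and A.~Q.~Jaffe. Fr\'echet mean set estimation in the Hausdorff metric, via relaxation. arXiv:2212.12057.

\bibitem{Chichilnisky1980} G.~Chichilnisky. Social choice and the topology of spaces of preferences. \emph{Adv. Math.} 37, 1980.

\bibitem{DeLellis2011} C.~De Lellis and E.~Spadaro. $Q$-valued functions revisited. \emph{Mem. Amer. Math. Soc.} 211, 2011.

\bibitem{Dimitriadou2002} E.~Dimitriadou, A.~Weingessel, and K.~Hornik. A combination scheme for fuzzy clustering. \emph{Int. J. Pattern Recognit. Artif. Intell.} 16, 2002.

\bibitem{Dold1983} A.~Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.} 19, 1983.

\bibitem{Goblet2009} J.~Goblet. Lipschitz extension of multiple Banach-valued functions in the sense of Almgren. \emph{Houston J. Math.} 35, 2009.

\bibitem{Huckemann2026} S.~F.~Huckemann and A.~Lytchak. Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946.

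\bibitem{Hundrieser2024} S.~Hundrieser, B.~Eltzner, and S.~F.~Huckemann. A lower bound for estimating Fr\'echet means. arXiv:2402.12290.

\bibitem{Jain2015} B.~J.~Jain. Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061.

\bibitem{Jain2016} B.~J.~Jain. Homogeneity of cluster ensembles. arXiv:1602.02543.

\bibitem{Jerrard1999} R.~L.~Jerrard. Lower bounds for generalized Ginzburg--Landau functionals. \emph{SIAM J. Math. Anal.} 30, 1999.

\bibitem{JLS1986} W.~B.~Johnson, J.~Lindenstrauss, and G.~Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.} 54, 1986.

\bibitem{Lee2005} J.~R.~Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160, 2005.

\bibitem{Mixon2026} D.~G.~Mixon, T.~Needham, and N.~Willey. Certifiably correct Fr\'echet means in orbit spaces. arXiv:2610.24191.

\bibitem{Munch2015} E.~Munch, K.~Turner, P.~Bendich, S.~Mukherjee, J.~Mattingly, and J.~Harer. Probabilistic Fr\'echet means for time varying persistence diagrams. \emph{Electron. J. Stat.} 9, 2015.

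\bibitem{Sandier1998} E.~Sandier. Lower bounds for the energy of unit vector fields and applications. \emph{J. Funct. Anal.} 152, 1998.

\bibitem{Strehl2002} A.~Strehl and J.~Ghosh. Cluster ensembles: a knowledge reuse framework for combining multiple partitions. \emph{J. Mach. Learn. Res.} 3, 2002.

\bibitem{Sturm2003} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.

\bibitem{Topchy2004} A.~Topchy, M.~Law, A.~K.~Jain, and A.~Fred. Analysis of consensus partition in cluster ensemble. \emph{IEEE International Conference on Data Mining}, 2004.

\bibitem{Zolotov2018} V.~Zolotov. Markov type constants, flat tori and Wasserstein spaces. \emph{Geom. Dedicata} 195, 2018.

\end{thebibliography}

\end{document}
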